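# On the Complexity of Teaching by Navigation: Superconstant Hardness of Visiting Given States in an MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

Bharti, Wright, Singla and Zhu showed that teaching all consistent linear behavior cloning learners amounts to covering the $k$ extreme rays of a cone. They left open the case of a teacher who must travel through the MDP to reach the states it demonstrates. We determine the approximability of the expected travel time, up to lower-order terms in the exponent, when the MDP is known and the numbers of actions and of demonstrations per episode are fixed. An efficient teacher achieves ratio $O(\log\log k)$. For every $\varepsilon>0$, the optimum cannot be approximated within $(\log\log k)^{1-\varepsilon}$ in polynomial time unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{(\log\log n)^2})$.

The lower bound already holds for visiting $k$ given states of a communicating MDP with two actions. In particular, the optimal expected time for this task has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. Its deterministic case, the asymmetric traveling salesman path problem, does have one.

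## 1 Motivation

A teacher who knows a good policy can often convey it with a few well-chosen demonstrations. For linear Behavior Cloning (BC), Bharti et al. [2] identified exactly which demonstrations are needed. Their teacher can display any state at will, and with two actions it finds an optimal dataset in polynomial time.

A driving instructor has less control. She chooses a road, traffic decides which situation arises, and only then can she demonstrate something. The closing section of [2] raises this navigation problem. We study the following question.

*How closely can an efficient teacher approach the smallest expected travel time needed to teach the whole family?*

Suppose that the states to be demonstrated are already known. Deterministic travel is then an asymmetric traveling salesman problem (ATSP), which has a constant-factor approximation [18, 19]. Stochastic travel to a single target is a linear program. One might therefore expect a constant factor for stochastic travel to many targets. We show that this is false unless $\mathrm P=\mathrm{NP}$. The reason is that randomness makes the *order* of trips matter, even when every trip starts afresh.

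**Example 1 (Broad Trips First).** *There are $k$ targets. A broad trip reaches a uniformly random target, and an aimed trip reaches a target of the teacher's choice. The teacher has $\frac12k\ln k$ broad trips and $2\sqrt k$ aimed trips. If the broad trips come first, they miss at most $\sqrt k$ targets in expectation, so the aimed trips finish with probability at least $1/2$. In the opposite order, about $\sqrt k$ targets remain.*

This effect can be nested nearly $\log\log k$ times, which lets a navigation problem encode a hard scheduling problem. Our contributions are as follows.

1. We formulate teaching by navigation in a known MDP. If an episode can cover at most $\Delta$ extreme rays, we give a teacher with ratio $O(\Delta(\log\Delta+\log\log k))$ (Theorem 5).

2. We show that random transitions alone can enforce precedence constraints (Lemma 4), and that the resulting scheduling problem is hard to approximate (Lemma 3).

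3. We deduce that visiting $k$ given states of an MDP has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$. Under the assumption in the abstract, it has no $(\log\log k)^{1-\varepsilon}$-approximation. Both statements also hold for teaching with two actions, three features and one demonstration per episode (Theorem 6, Corollary 7).

## 2 Problem Formulation

The environment is a finite MDP with states $\mathcal S$, actions $\mathcal A$, rational transition probabilities $P$ and initial distribution $\mu$. A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb Q^d$ and a deterministic target policy $\pi^*$ are given. For some $w^*$, the action $\pi^*(s)$ uniquely maximizes $\langle w^*,\phi(s,a)\rangle$ at every state $s$.

### 2.1 The Learner Family

A consistent linear BC learner may return any weight vector that strictly prefers each demonstrated action to its alternatives. A dataset *teaches the family* if all such vectors induce $\pi^*$.

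Let $U$ be the set of extreme rays of the cone generated by the differences $\phi(s,\pi^*(s))-\phi(s,a)$, $a\ne\pi^*(s)$, and let $k=|U|$. Let $V_s\subseteq U$ consist of the rays containing a difference from state $s$. These sets are computable in polynomial time [2]. In asymptotic bounds we read $\log\log k$ as at least $1$.

**Lemma 1 ([2, Lemmas 1 and 2]).** *Demonstrating $\pi^*$ on $T\subseteq\mathcal S$ teaches the family if and only if $\bigcup_{s\in T}V_s=U$.*

### 2.2 The Teacher

The teacher knows the MDP and works in episodes. Starting an episode costs $1$ and draws a state from $\mu$. Each move costs $1$, and the teacher may end an episode at any time. It may steer with any actions, which are not recorded. At up to $L$ states per episode it records the demonstration $(s,\pi^*(s))$. Its choices may be randomized and may depend on the entire history. Define

$$(\textbf{Teach-Nav})\qquad \mathrm{OPT}_L=\inf\ \mathbb E[\text{total cost}]\quad\text{s.t. the recorded dataset almost surely teaches the family.}$$

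We allow $L=\infty$ and assume $\mathrm{OPT}_L<\infty$. Let the integer $\Delta\ge1$ bound the number of rays covered in one episode. For finite $L$, one can take $\Delta=L(|\mathcal A|-1)$.

We also consider a problem without learners or resets. In **Visit**, we are given an MDP, a start state and $k$ target states. We minimize the expected number of moves until every target has been visited. An MDP is *communicating* if every state can be reached from every other.

## 3 Teaching Algorithm and Analysis

All proofs are in the appendix.

### 3.1 Teaching as a Sequence of Flow Problems

Consider episodes that end by claiming one ray covered by the current state, or by claiming nothing, written $\bot$. For $y\in\mathbb R_{\ge0}^U$, let $\Lambda(y)$ be the value of

$$
\begin{aligned}
\min_{\nu,x,z\ge0}\quad&\nu+\sum_{s,a}x(s,a)\\
\text{s.t.}\quad&\sum_a x(s,a)+\sum_{\rho\in V_s\cup\{\bot\}}z(s,\rho)=\nu\mu(s)+\sum_{s',a}x(s',a)P(s\mid s',a)&&(s\in\mathcal S),\\
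&\sum_{s:\rho\in V_s}z(s,\rho)=y_\rho&&(\rho\in U).
\end{aligned}\tag{1}
$$

The function $\Lambda$ is positively homogeneous and subadditive, hence convex. It is monotone because a claim can be replaced by $\bot$. A solution defines a *flow policy*: at $s$, move by $a$ or stop and claim $\rho$, with probabilities proportional to $x(s,a)$ and $z(s,\rho)$.

Our teacher doubles the demand on the remaining rays in each round. This doubling scheme comes from the scheduling algorithm of Crutchfield et al. [5].

**Algorithm 1: Teach by Doubling**

1. Set $F\leftarrow U$ and $j\leftarrow0$.
2. Solve (1) with $y=2^j\mathbf 1_F$.
3. Run a $\mathrm{Poisson}(\nu)$ number of independent episodes of the flow policy, demonstrating wherever a ray is claimed.
4. Remove the claimed rays from $F$. If $F\ne\emptyset$, increase $j$ by one and return to step 2.

The next lemma compares (1) with arbitrary adaptive teachers.

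**Lemma 2 (Lower Bounds on Travel).** *Let $(E_\rho)_{\rho\in U}$ be independent exponential variables of mean one, and put $\xi_\rho=(E_\rho-\ln\Delta)_+$. Then*
$$\Lambda(\mathbf 1)\le\Delta\,\mathrm{OPT}_L,\qquad \mathbb E\Lambda(\xi)\le e\Delta\,\mathrm{OPT}_L.$$

### 3.2 Teaching as a Scheduling Problem

The lower bound passes through a deterministic problem.

**Definition 1 (Stage System).** *An $m$-stage system has finitely many routes $\alpha$, with prices $w_\alpha>0$, and finitely many jobs $j$, with weights $\omega_j>0$ summing to one. Job $j$ is a sequence of sets of routes $O_{j,1},\dots,O_{j,m}$, called its stages. It has a private route of price $m^2\omega_j$, which belongs to all its stages and to no other job.*

*A schedule of length $T$ is a piecewise constant choice of route $\alpha(t)$, $0\le t\le T$. During a time interval $J$, the service of a route and of a stage are*
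$$M_\alpha(J)=\frac{|\{t\in J:\alpha(t)=\alpha\}|}{w_\alpha},\qquad M_{j,i}(J)=\sum_{\alpha\in O_{j,i}}M_\alpha(J).$$

*The schedule $\kappa$-completes job $j$ if there are times $0=t_0<\dots<t_m\le T$ with $M_{j,i}((t_{i-1},t_i])\ge\kappa$ for all $i$. The job is stalled if it is not $\frac1{32}$-completed and $\sum_iM_{j,i}([0,T])<m^3$.*

Throughout, constants and the meaning of "large $m$" may depend on $\varepsilon$.

**Lemma 3 (Hardness of Ordering Routes).** *Fix $\varepsilon\in(0,1)$. For every large $m$, a SAT formula of size $n$ can be mapped to an $m$-stage system in deterministic time $n^{O(m^2)}2^{m^{O(1)}}$. The reciprocals of the prices obey the same bound, and:*

*(a) If the formula is satisfiable, a schedule of length $2$ $1$-completes jobs of total weight at least $1-m^{-3}$.*

*(b) Otherwise, every schedule of length at most $20m^{1-\varepsilon}$ leaves jobs of total weight at least $1/2$ stalled.*

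**The MDP of a stage system.** Put
$$\lambda_0=0,\qquad \lambda_i=m^{4i},\qquad B_i=2^{\lambda_{i-1}}\quad(1\le i\le m),\qquad n_0=2^{\lambda_m}.$$
Each job has $n_0$ targets of its own. They are the leaves of disjoint complete binary trees with $B_m$ leaves each. A *level-$i$ block* is a node with $B_i$ leaves below it. In particular, level-1 blocks are targets.

The start state is the root of another complete binary tree, of depth
$$h=\max\{\lambda_{m-1},\lceil\log_2(\text{number of routes})\rceil\}.$$
Its leaves are labeled by routes, with every route appearing. The two actions work as follows.

- At an internal node of any tree, they move to its two children.
- At a leaf labeled $\alpha$, both make the same random jump, called a *trial*. Whenever $\alpha\in O_{j,i}$, the trial lands on each level-$i$ block of job $j$ with probability $2\lambda_i/(Nw_\alpha)$. The remaining probability goes to a dummy state.
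- At a target or the dummy state, both return to the start.

Here $N$ is the least positive integer for which the remaining probability is positive for every route. The MDP is communicating. A landing lets the teacher visit one target of its choice in that block, so higher levels allow better aim but receive fewer landings per target.

To compare policies with schedules, let trials occur at the points of a rate-$N$ Poisson clock, using the route currently held. Each level-$i$ block of job $j$ then receives landings at rate $2\lambda_i$ per unit of service $M_{j,i}$.

**Lemma 4 (Randomness Enforces Order).** *For large $m$, the following hold for every job $j$.*

*(a) Follow a fixed schedule that $1$-completes $j$, walking to an unvisited target after each landing whenever possible. Then all targets of $j$ are visited with probability at least $1-m^{-3}$.*

*(b) For any adaptive policy that almost surely visits all targets, its realized schedule leaves $j$ stalled with probability at most $2/m$.*

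### 3.3 Theoretical Results

**Theorem 5 (Approximately Optimal Navigation).** *Algorithm 1 almost surely teaches the family. It uses at most one demonstration per episode, solves one polynomial-size linear program per round, and has expected cost*
$$O\big(\Delta(\log\Delta+\log\log k)\big)\,\mathrm{OPT}_L.$$

**Theorem 6 (Hardness of Navigation).** *Fix $\varepsilon\in(0,1)$. For every large $m$, there is a deterministic reduction, running in time $n^{O(m^2)}2^{m^{O(m)}}$, from SAT formulas of size $n$ to the following data:*

- *a communicating MDP with two actions and a set of target states;*
- *a teaching instance on it with $d=3$, whose valid teaching sets are exactly the supersets of the targets;*
- *a number $\Theta$, also bounded by $n^{O(m^2)}2^{m^{O(m)}}$.*

*If the formula is satisfiable, $\mathrm{OPT}_1$ and the optimum of Visit are at most $\Theta$. Otherwise, visiting all targets takes at least $m^{1-\varepsilon}\Theta$ expected moves, even with resets.*

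**Corollary 7 (Inapproximability).** *Consider Visit on communicating MDPs with two actions, or Teach-Nav with two actions, $d=3$ and any fixed $L\in\{1,2,\dots,\infty\}$.*

*(a) Approximating the optimum within any constant factor is NP-hard.*

*(b) For any $\varepsilon\in(0,1)$, a polynomial-time $(\log\log k)^{1-\varepsilon}$-approximation of the optimum implies $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{(\log\log n)^2})$.*

*(c) Achieving these ratios with a randomized controller that uses polynomial time per step implies, respectively, $\mathrm{NP}\subseteq\mathrm{BPP}$ and $\mathrm{NP}\subseteq\mathrm{BPTIME}(n^{(\log\log n)^2})$.*

Duplicating the non-target action extends the hardness to every $|\mathcal A|\ge2$. Thus, for fixed finite $L$ and fixed $|\mathcal A|$, the exponent of $\log\log k$ in Theorem 5 is optimal unless the last inclusion holds.

## 4 Related Work

Teaching dimension goes back to Goldman and Kearns [8]. Trajectory demonstrations for inverse reinforcement learners are studied in [3, 4]. We build directly on the characterization in [2].

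For Visit, Nawaz and Ornik [15] prove NP-hardness and give a heuristic. Haslegrave, Sauerwald and Sylvester [10] prove PSPACE-completeness for exactly minimizing the cover time of a controlled walk on a directed graph. Visit also inherits constant-factor hardness from the traveling salesman problem. We know of no earlier superconstant lower bound.

Submodular rewards in MDPs are studied by Prajapat et al. [16] and by Rohwedder and Zenklusen [17]. Hardness for those objectives draws on set cover and group Steiner problems, where many states can satisfy the same requirement. In Theorem 6, each requirement is one state, and the teacher returns to the start after every target.

The closest algorithmic predecessor is [5], which obtains a doubly logarithmic ratio for scheduling independent jobs on unreliable machines. Both the doubling and the comparison with a planner who knows exponential thresholds come from that work. Our additions are the flow formulation and the treatment of correlated rays in Lemma 2.

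Stage systems are a fluid relative of shortest common supersequence [11]. The proof of Lemma 3 uses the long code and influence decoding of [12]. Cyclic shifts and the bucketing of an order follow ideas from the hardness of ordering problems [9]. As in [1], the 2-to-2 Games Theorem takes the place of the Unique Games Conjecture.

## 5 Limitations & Future Work

Our bounds match in the exponent when $\Delta$ is bounded. For unrestricted Visit we prove only the lower bound, and we do not claim that it is tight there. The dependence on $\Delta$ in Theorem 5 may be improvable. The hard instances are very large, so the results concern worst-case guarantees, and we report no experiments. Finally, our teacher knows the dynamics and can mark which actions are demonstrations. Removing either ability gives a different problem.

## References

[1] A. Bhangale and S. Khot. UG-hardness to NP-hardness by losing half. *CCC*, 2019.

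[2] S. Bharti, S. Wright, A. Singla and X. Zhu. On the complexity of teaching a family of linear behavior cloning learners. *NeurIPS*, 2024.

[3] D. Brown and S. Niekum. Machine teaching for inverse reinforcement learning: Algorithms and applications. *AAAI*, 2019.

[4] M. Cakmak and M. Lopes. Algorithmic and human teaching of sequential decision tasks. *AAAI*, 2012.

[5] C. Crutchfield, Z. Dzunic, J. Fineman, D. Karger and J. Scott. Improved approximations for multiprocessor scheduling under uncertainty. *SPAA*, 2008.

[6] I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra. Towards a proof of the 2-to-1 games conjecture? *STOC*, 2018.

[7] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014.

[8] S. Goldman and M. Kearns. On the complexity of teaching. *JCSS*, 1995.

[9] V. Guruswami, J. Håstad, R. Manokaran, P. Raghavendra and M. Charikar. Beating the random ordering is hard: Every ordering CSP is approximation resistant. *SIAM J. Comput.*, 2011.

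[10] J. Haslegrave, T. Sauerwald and J. Sylvester. Time dependent biased random walks. arXiv:2006.02475.

[11] T. Jiang and M. Li. On the approximation of shortest common supersequences and longest common subsequences. *SIAM J. Comput.*, 1995.

[12] S. Khot, G. Kindler, E. Mossel and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM J. Comput.*, 2007.

[13] S. Khot, D. Minzer and M. Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. *Annals of Mathematics*, 2023.

[14] E. Mossel, R. O'Donnell and K. Oleszkiewicz. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 2010.

[15] F. Nawaz and M. Ornik. Multi-agent, multi-target path planning in Markov decision processes. arXiv:2205.15841.

[16] M. Prajapat, M. Mutný, M. Zeilinger and A. Krause. Submodular reinforcement learning. *ICLR*, 2024.

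[17] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539.

[18] O. Svensson, J. Tarnawski and L. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *JACM*, 2020.

[19] V. Traub and J. Vygen. An improved approximation algorithm for ATSP. *STOC*, 2020.

## 6 Appendix

### 6.1 The doubling teacher

**Proof of Lemma 2.** Fix a successful teacher with finite expected cost $Z$, and condition on the history before an episode. Let $c$ be the expected cost of that episode, $S$ the random set of rays it covers, and $p_\rho=\Pr(\rho\in S)$.

For $i=1,\dots,\Delta$, consider the episode stopped when it covers its $i$th distinct ray, which it claims. If there is no such ray, it claims $\bot$ at its end. The expected numbers of moves and claims of these $\Delta$ episodes form a feasible solution of (1) with $\nu=\Delta$ and $y=p$. Hence
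$$\Lambda(p)\le\Delta c.\tag{2}$$
The sum of the vectors $p$ over all episodes has expectation at least $\mathbf 1$. Monotonicity, convexity and subadditivity therefore give $\Lambda(\mathbf 1)\le\Delta Z$.

For $F\subseteq U$, put
$$W(F)=\mathbb E\Lambda(\xi\mathbf 1_F),\qquad \partial_\rho W(F)=W(F)-W(F\setminus\{\rho\}),$$
where the product is coordinatewise. For $\tau>0$,
$$\Lambda(\xi\mathbf 1_F)\le\Lambda\big((\xi-\tau p)_+\mathbf 1_F\big)+\tau\Lambda(p).$$
By memorylessness, $(\xi_\rho-\tau p_\rho)_+$ is distributed as a copy of $\xi_\rho$ that is kept with probability $e^{-\tau p_\rho}$ and otherwise set to zero. Take expectations and let $\tau\downarrow0$. With (2), this yields
$$\sum_{\rho\in F}p_\rho\,\partial_\rho W(F)\le\Delta c.\tag{3}$$

Suppose $\rho\in F'\subseteq F$ and $|F\setminus F'|\le\Delta-1$. Each coordinate of $\xi$ vanishes with probability $1-1/\Delta$. Restricting to the event that $\xi$ vanishes on $F\setminus F'$, and using monotonicity, gives
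$$\partial_\rho W(F)\ge(1-1/\Delta)^{|F\setminus F'|}\,\partial_\rho W(F')\ge e^{-1}\partial_\rho W(F'),$$
with $0^0=1$. Removing the elements of $S$ one at a time, we obtain from (3) that
$$\mathbb E[W(F)-W(F\setminus S)]\le e\Delta c.$$
Let $F$ be the set of uncovered rays and sum over episodes. The left sides telescope to $W(U)$, so $W(U)\le e\Delta Z$. Take the infimum over teachers. ∎

**Proof of Theorem 5.** Fix a solution of (1) with $y\ne0$. Summing its first constraints gives $\sum z=\nu>0$. Let $v(s)$ be the left side of the constraint at $s$, and let $Q$ be the substochastic transition matrix of the flow policy. Since $v=\nu\mu+vQ$, we have $\sum_{t\ge0}\nu\mu Q^t\le v$.

Consequently an episode ends almost surely and makes at most $\sum x/\nu$ expected moves. It stops at $s$ claiming $\rho$ with probability at most $z(s,\rho)/\nu$. These upper bounds sum to one, so they are equalities.

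Let $F_j$ be the set $F$ in round $j$. That round has conditional expected cost at most $2^j\Lambda(\mathbf 1_{F_j})$. By Poisson splitting, each ray of $F_j$ survives independently with probability $e^{-2^j}$. We may therefore realize $F_j=\{\rho:E_\rho>2^j-1\}$. In particular, the algorithm terminates almost surely. There are three ranges of rounds.

- Rounds with $2^j<2(1+\ln\Delta)$ cost at most $4(1+\ln\Delta)\Lambda(\mathbf 1)$ in total.
- In every later round, $\xi_\rho\ge2^{j-1}$ on $F_j$, so the expected cost is at most $2\mathbb E\Lambda(\xi)$. We use this for the $O(\log\log k)$ rounds with $2^j<2+2\ln k$.
- In the remaining rounds, $\Pr(F_j\ne\emptyset)\le ke^{1-2^j}\le e^{-2^{j-1}}$. Their total expected cost is at most $\sum_{j\ge1}2^je^{-2^{j-1}}\Lambda(\mathbf 1)\le2\Lambda(\mathbf 1)$.

Lemma 2 gives the cost bound, and Lemma 1 gives correctness. ∎

### 6.2 Hardness of ordering routes

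A *unique game* is a bipartite multigraph with a permutation $\theta_e$ of an alphabet $\Sigma$ on each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\ell(u)=\theta_e(\ell(v))$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

For a real function $H$ on the uniform product space $\mathbb Z_m^\Sigma$, write $H=\sum_{I\subseteq\Sigma}H_I$ for its orthogonal Efron–Stein decomposition. Its degree-$D$ influences are
$$\mathrm{Inf}^{\le D}_\ell(H)=\sum_{I\ni\ell,\ |I|\le D}\|H_I\|_2^2.$$
They are convex in $H$. If $0\le H\le1$, each is at most $1$ and their sum is at most $D$.

We use three published results.

**(F1) Unique games [6, 13].** For every $\zeta>0$ there is a fixed alphabet for which it is NP-hard to distinguish value at least $1/3$ from value at most $\zeta$. This follows from the 2-to-2 Games Theorem, which gives completeness arbitrarily close to $1/2$.

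**(F2) Parallel repetition [7].** If a unique game has value at most $\zeta$, its $t$-fold product has value at most $(4\zeta)^{t/4}$.

**(F3) Invariance and Gaussian hypercontractivity [14].** Let $p:\mathbb Z_m^\Sigma\to\mathbb R$ have degree at most $D$, variance at most $1$, and influences at most $\eta$. There is a polynomial $\tilde p$ of degree at most $D$ in independent Gaussians, with $\|\tilde p\|_2=\|p\|_2$, such that
$$|\mathbb E\Psi(p)-\mathbb E\Psi(\tilde p)|\le O_D\big(\|\Psi'''\|_\infty\, m^D\eta^{1/2}\big)$$
for all $\Psi\in C^3$. Moreover, $\|\tilde p\|_q\le(q-1)^{D/2}\|\tilde p\|_2$ for $q\ge2$.

Set
$$b=\lceil m^{\varepsilon/50}\rceil,\qquad D=\lceil150/\varepsilon\rceil,\qquad \eta=m^{-2D-50},\qquad \delta=m^{-4D-104}.$$
For large $m$ we have $128\le b\le m$ and $b^D\ge m^3$.

A *noisy copy* of a word in $\mathbb Z_m^\Sigma$ keeps each coordinate independently with probability $1/b$ and otherwise resamples it uniformly. Let $\mathsf TH(f)$ be the mean of $H$ on a noisy copy of $f$. Thus $\mathsf TH=\sum_Ib^{-|I|}H_I$.

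**Lemma 8.** *Let $H:\mathbb Z_m^\Sigma\to[0,1]$ have mean at most $b^{-14}$ and degree-$D$ influences at most $\eta$. For large $m$,*
$$\Pr_f[\mathsf TH(f)\ge b^{-6}]\le m^{-4}.$$

**Proof.** We have $\|H\|_2\le b^{-7}$. Let $p$ be the part of $\mathsf TH$ of degree at most $D$. Then $\|\mathsf TH-p\|_2\le b^{-D-7}$, so
$$\Pr[\mathsf TH-p\ge b^{-6}/2]\le4b^{-2D}\le4m^{-6}.$$
Choose $\Psi:\mathbb R\to[0,1]$ equal to $0$ below $b^{-6}/4$ and to $1$ above $b^{-6}/2$, with $\|\Psi'''\|_\infty=O(b^{18})$. Apply (F3), followed by Markov's inequality with $q=2D$:
$$\Pr[p\ge b^{-6}/2]\le\Pr[\tilde p\ge b^{-6}/4]+O(b^{18}m^D\eta^{1/2})=O(b^{-2D})+O(m^{-7}).$$
The two probabilities sum to $O(m^{-6})$. ∎

**Proof of Lemma 3.** Repeat the game in (F1) $t=\lfloor\log_3b\rfloor$ times. Since $t=\Theta(\log m)$, (F2) lets us choose $\zeta$, depending only on $\varepsilon$, so that the repeated game has value

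- at least $1/b$ if the formula is satisfiable;
- at most $\delta$ otherwise.

This game has $n^{O(\log m)}$ edges and an alphabet $\Sigma$ of size $m^{O(1)}$. A random left or right vertex will mean that endpoint of a uniformly random edge.

*Construction.* There is a public route $(v,g)$ for each right vertex $v$ and each $g\in\mathbb Z_m^\Sigma$. Its price is $\Pr(v)\,m^{-|\Sigma|}$, so the public prices sum to one. Jobs are the outcomes of the following experiment, weighted by their probabilities.

1. Draw $b^2$ independent *centers* $(u_a,f_a)$, where $u_a$ is a random left vertex and $f_a\in\mathbb Z_m^\Sigma$ is uniform.
2. For every stage $i$ and center $a$, draw $b^3$ independent samples. Each sample picks a uniform edge $e=(u_a,v)$ at $u_a$ and a noisy copy $g$ of $(f_a+i)\circ\theta_e$, and places $(v,g)$ in stage $i$. Here $i$ is added to every coordinate modulo $m$.

Add the private routes. Each stage has at most $b^5$ public routes, and each sampled route is marginally distributed according to the public prices.

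Since $mb^5\log m=O(m^2)$, all outcomes can be enumerated in time $n^{O(m^2)}2^{m^{O(1)}}$. The reciprocals of their probabilities obey the same bound.

*Completeness.* Let $\ell$ satisfy at least a $1/b$ fraction of the edges. Use slots $0,\dots,2m-1$. In slot $r$, give one unit of service to every public route $(v,g)$ with $g(\ell(v))\equiv r\pmod m$. Each public route is used twice, so the schedule has length $2$.

Call $u$ *good* if at least a $1/(2b)$ fraction of its edges are satisfied. A random $u$ is good with probability at least $1/(2b)$. A job therefore lacks a good center with probability at most $e^{-b/2}$.

Fix a good center $(u,f)$. With probability at least $1/(2b^2)$, a sample from it uses a satisfied edge and keeps coordinate $\ell(v)$. For stage $i$, this gives $g(\ell(v))=f(\ell(u))+i$. With probability at least $1-me^{-b/2}$, every stage has such a sample. Representing $f(\ell(u))$ in $\{0,\dots,m-1\}$, stage $i$ is then served in slot $f(\ell(u))+i$, so the job is $1$-completed. Finally, $(m+1)e^{-b/2}\le m^{-3}$.

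*Soundness.* Suppose the value is at most $\delta$. Fix a schedule of length $T\le C:=m/b^{24}$. For large $m$ we have $C\ge20m^{1-\varepsilon}$. We show that a random job is stalled with probability $1-o(1)$ as $m\to\infty$, uniformly over schedules. Write $|M|$ for the total mass of a measure $M$ on $[0,T]$.

**Step 1: total service.** The expected service of a random job's private route is at most $C/m^2$. That of each sampled public route is at most $C$. Hence
$$\mathbb E\sum_i|M_{j,i}|\le m(b^5C+C/m^2)\le m^2.$$
By Markov's inequality, outside a set of jobs of weight $O(1/m)$, total service is below $m^3$ and private service is below $1/64$.

**Step 2: influences.** Define the nonatomic measures
$$\bar M_v=\mathbb E_gM_{(v,g)},\qquad \bar M_u=\mathbb E_{e=(u,v)}\bar M_v.$$
For each $v$, split $[0,T]$ into $m$ intervals of equal $\bar M_v$-mass. For an interval $J$, let $J^v$ be the union of those meeting $J$. Put
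$$G_{v,J}(g)=\mathbf 1[M_{(v,g)}(J^v)\ge b^{-6}],\qquad H_{u,J}(f)=\mathbb E_{e=(u,v)}G_{v,J}(f\circ\theta_e).$$
Markov's inequality gives
$$\mathbb EH_{u,J}\le b^6\big(\bar M_u(J)+2|\bar M_u|/m\big).\tag{4}$$

Call $u$ *exceptional* if some $H_{u,J}$ has a degree-$D$ influence greater than $\eta$, and give it a label $\ell(u)$ witnessing this. For each $v$, list the labels with degree-$D$ influence at least $\eta/2$ on some $G_{v,J}$. There are at most $m^2$ distinct such functions, so the list has at most $2Dm^2/\eta$ entries. Label $v$ by a uniform entry, or arbitrarily if its list is empty.

By convexity, at an exceptional $u$, at least an $\eta/2$ fraction of the edges $e=(u,v)$ have $\theta_e^{-1}(\ell(u))$ in the list of $v$. Therefore
$$\delta\ge\Pr(u\text{ exceptional})\cdot\frac{\eta^2}{4Dm^2},$$
which gives $\Pr(u\text{ exceptional})\le4D/m^2$.

**Step 3: time bins.** We have $\mathbb E_u|\bar M_u|\le C$. With probability at least $1-4Db^2/m^2-1/b$, no center is exceptional and $\sum_a|\bar M_{u_a}|\le Cb^3$. Fix such vertices $u_a$.

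Split $[0,T]$ into consecutive *bins* $J_1,\dots,J_m$ of equal $\sum_a\bar M_{u_a}$-mass. These bins do not depend on the words $f_a$. By (4),
$$\mathbb EH_{u_a,J_r}\le3Cb^9/m\le b^{-14}.$$
Each $f_a+i$ is uniform. Lemma 8 and a union bound show that, with probability at least $1-b^2/m^2$,
$$\mathsf TH_{u_a,J_r}(f_a+i)<b^{-6}\quad\text{for all }a,i,r.\tag{5}$$
Fix words $f_a$ satisfying (5). The stages are now independent.

Call stage $i$ *active in bin $r$* if one of its public routes has service at least $b^{-6}$ in $J_r$. By (5), this has probability at most $b^5b^{-6}=1/b$.

**Step 4: counting completions.** Suppose the job is $\frac1{32}$-completed and its private service is below $1/64$. Its $m$ completion intervals are disjoint, and there are $m-1$ boundaries between bins. At least $m/2$ of the intervals therefore lie within two adjacent bins, up to endpoints.

For each such interval, some public route of its stage receives at least $1/(128b^5)\ge b^{-6}$ service in the intersection of the interval with one bin. Thus at least $m/2$ stages are active in bins whose indices are nondecreasing along the job.

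There are at most $2^m$ choices of the stages and at most $4^m$ nondecreasing assignments of bins to them. By independence, the probability of this event is at most $8^mb^{-m/2}\le2^{-m/2}$. Together with Steps 1 and 3, this proves (b). ∎

### 6.3 Enforcing order with random transitions

We use the following equivalent description of the clocked trials. Give every level-$i$ block its own independent Poisson process of rate $2\lambda_i$. At time $t$, a block of job $j$ has read its process up to $M_{j,i}([0,t])$. A further process supplies the trials that go to the dummy state. By memorylessness, at any stopping time the unread parts are fresh independent Poisson processes.

**Proof of Lemma 4(a).** For a level-$i$ block $\beta$, let $N_\beta$ count its landings during the $i$th completion interval. These variables are independent and Poisson, with means at least $2\lambda_i$.

At level one, put $Y_\beta=1$. At level $i>1$, let $Y_\beta$ be the sum of $X_{\beta'}$ over the level-$(i-1)$ blocks below $\beta$. At every level, put $X_\beta=(Y_\beta-N_\beta)_+$. By induction, $X_\beta$ bounds the number of unvisited targets below $\beta$ after the $i$th interval.

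We claim that
$$\mathbb Ee^{Y_\beta}\le e,\qquad \mathbb Ee^{X_\beta}\le1+e^{-\lambda_i}.$$
The first inequality holds at level one. It implies the second, because
$$\mathbb Ee^{X_\beta}-1\le\mathbb Ee^{Y_\beta}\,\mathbb Ee^{-N_\beta}\le e^{1-2\lambda_i(1-1/e)}\le e^{-\lambda_i}.$$
A level-$(i+1)$ block contains at most $2^{\lambda_i}$ level-$i$ blocks. By independence, its variable $Y$ satisfies $\mathbb Ee^Y\le\exp((2/e)^{\lambda_i})\le e$. This proves the claim.

At level $m$ we obtain $\Pr(X_\beta\ge1)\le e^{-\lambda_m}$. A union bound over at most $n_0$ blocks gives failure probability at most $(2/e)^{\lambda_m}\le m^{-3}$. ∎

**Proof of Lemma 4(b).** Let $T$ be the time of the last trial needed to visit all targets. Let $T'$ be the minimum of $T$ and the first time the total service of job $j$ reaches $m^3$.

Put $t_0=0$. Let $t_i$ be the minimum of $T'$ and the first time stage $i$ has received $1/32$ service since $t_{i-1}$. If the job is stalled, then $T'=T$ and $t_m=T$. It therefore suffices to show that, with probability at least $1-2/m$, some target is unvisited at $t_m$.

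Let $q_i=e^{-\lambda_i/8}$, so $q_0=1$. Condition on a history up to $t_{i-1}$ that leaves at least $q_{i-1}n_0$ targets of $j$ unvisited. We show that at least $q_in_0$ remain at $t_i$, except with probability $2/m^2$.

*Levels at most $i$.* Inspect the next $1/32$ units of every level-$i$ process and the next $m^3$ units of every lower-level process. These include all landings at those levels during $(t_{i-1},t_i]$, whatever the policy does.

Let $Y$ count the currently unvisited targets whose blocks have no landing in the inspected portions. Each such target is counted with probability
$$\exp\Big(-\frac{\lambda_i}{16}-2m^3\sum_{1\le l<i}\lambda_l\Big)\ge\exp\Big(-\Big(\frac1{16}+\frac4m\Big)\lambda_i\Big)\ge e^{-\lambda_i/12}.$$
For large $m$, it follows that $\mathbb EY\ge4q_in_0$. Different level-$i$ blocks contribute independently to $Y$, and each contributes at most $B_i$. Hence $\operatorname{Var}Y\le B_i\,\mathbb EY$, and Chebyshev's inequality gives
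$$\Pr(Y<2q_in_0)\le\frac{B_i}{q_in_0}\le2^{\lambda_{m-1}-\lambda_m}e^{\lambda_m/8}\le m^{-2}.$$

*Levels above $i$.* The expected number of landings at these levels during the interval is at most
$$m^3\sum_{l>i}2\lambda_l\frac{n_0}{B_l}\le2m^8\lambda_i2^{-\lambda_i}n_0\le m^{-2}q_in_0.$$
With probability at least $1-m^{-2}$, there are at most $q_in_0$ of them. Each removes at most one target.

Outside the two failure events, at least $q_in_0$ targets remain. Induction over $i=1,\dots,m$ proves the lemma. ∎

### 6.4 Hardness of navigation

**Proof of Theorem 6.** Take the stage system from Lemma 3 and construct its MDP. Since $n_0=2^{m^{4m}}$, both the size of the MDP and $N$ are at most $n^{O(m^2)}2^{m^{O(m)}}$. Put $\Theta=10N(h+1)$.

*Features.* Let $\pi^*$ always choose the first action. Rewarding only that action makes $\pi^*$ optimal. Give the second action feature vector zero. At the $r$th target, give the first action feature vector $(1,r,r^2)$. At every other state, give it $(2,3,5)$, the sum of the first two target vectors.

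The vector $w^*=(1,0,0)$ induces $\pi^*$. By strict convexity of the parabola, each target spans its own extreme ray, and no other state covers one. Lemma 1 identifies the valid teaching sets with the supersets of the targets.

*Satisfiable case.* The teacher simulates the Poisson clock and follows the length-2 schedule, choosing unvisited targets whenever possible. By Lemmas 3(a) and 4(a), the expected weight of jobs with a target remaining is at most $2m^{-3}$.

For each such job $j$, the teacher uses its private route for time $m^3\omega_j$, which $1$-completes it. It repeats this until the job's targets have all been visited. By Lemma 4(a), each attempt succeeds with probability at least $1-m^{-3}$. The total expected clock time is at most
$$2+\frac{2m^{-3}m^3}{1-m^{-3}}\le5.$$
Thus there are at most $5N$ trials in expectation. Each costs at most $2h+2$, whether the teacher starts a new episode for it or returns to the start by a move. Both $\mathrm{OPT}_1$ and the optimum of Visit are at most $\Theta$.

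*Unsatisfiable case.* Consider any policy that almost surely visits all targets. Insert independent rate-$N$ exponential gaps between its trials, holding the route of the next trial during each gap. All transitions between trials are deterministic, so that route can be determined at the start of the gap. This gives an adaptive schedule of length $T$, and the expected number of trials is $N\,\mathbb ET$.

By Lemma 4(b), the expected weight of stalled jobs is at most $2/m$. By Lemma 3(b), that weight is at least $1/2$ whenever $T\le20m^{1-\varepsilon}$. This event therefore has probability at most $4/m\le1/2$, so $\mathbb ET\ge10m^{1-\varepsilon}$.

Every trial requires $h+1$ moves from the start. The expected number of moves is therefore at least $m^{1-\varepsilon}\Theta$. ∎

**Proof of Corollary 7.** Since $\mathrm{OPT}_\infty\le\mathrm{OPT}_L\le\mathrm{OPT}_1$, Theorem 6 gives the same gap for every $L$.

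For (a), take $m$ to be a sufficiently large constant. The reduction is then polynomial.

For (b), apply Theorem 6 with $\varepsilon/3$ and
$$m=\lfloor(\log\log n)^{1-\varepsilon/3}\rfloor.$$
Then $m^{O(m)}\le\log n$ for large $n$. The reduction takes time $n^{o((\log\log n)^2)}$, so $\log\log k\le(1+o(1))\log\log n$. The gap $m^{1-\varepsilon/3}$ exceeds $(\log\log k)^{1-\varepsilon}$ by an unbounded factor.

For (c), let the controller have ratio $\varrho$, and choose the gap to exceed $20\varrho$. Simulate the controller for $\lceil3\varrho\Theta\rceil$ steps. In the satisfiable case, it finishes with probability at least $2/3$. In the unsatisfiable case, it finishes with probability less than $1/3$. Otherwise, repeating the truncated run after resets would visit all targets in at most $3\lceil3\varrho\Theta\rceil$ expected moves, contradicting Theorem 6. The simulation therefore decides SAT with bounded error in the stated time. ∎
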